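# THE COST OF STABLE LEAVES IN TREE STRUCTURED PREDICTION OF NOISE-FREE NON-LINEAR SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a piecewise constant autoregressive (PCAR) model can predict a signal when the AR model in every cell must be stable. The signal is a noise-free scalar output of a smooth invertible system on a compact attracting set. We assume a non-resonance condition on periodic orbits, and the result holds for almost every output function. The exponent that relates the worst-case error to the cell diameter is then exactly 1, exactly 2, or arbitrarily large, and the orbits of period one and two alone decide which. If none of these orbits is unstable, trees with $L$ stable leaves achieve any prescribed power of $1/L$ at some fixed AR order, even for chaotic signals. If there is an observable unstable hyperbolic fixed point, and the state has a density bounded below near it, then any $L$ stable models of order $p$ have mean squared error at least $c^pL^{-2}$, whatever the switching rule. The results concern approximation, not estimation from data.

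**Keywords:** non-linear prediction, regression trees, piecewise constant AR models, stable polynomials, delay embedding, lower bounds.

## 1 Introduction

Switching among linear autoregressions is a standard way to predict a non-linear signal. Threshold models [14] and local linear predictors [6] are both of this kind. Michel, Hero and Badel [11] organize the switching by a $2^p$-ary tree in delay space and call the result a PCAR model. For constant leaves they bound the excess mean squared error (MSE) by a moment of the quantization error. For AR leaves they propose a Cholesky construction, the Schur-Tree, intended to make every leaf stable, and they suggest that stability explains its good performance.

Cholesky factorization does yield a stable model from a positive definite Toeplitz covariance. The covariance within a cell, however, need not be Toeplitz. If $x(n)=2x(n-1)$ throughout a cell, the first order fit has its pole at 2. Stability is therefore an additional constraint, and this paper determines its cost. For smooth, invertible, noise-free dynamics the contributions are these.

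1. We define an index $\kappa\in\{1,2,\infty\}$ from the orbits of period at most two. Under a non-resonance condition, and for almost every output function, stable leaves achieve an error of order (cell diameter)$^k$ for each integer $k\le\kappa$. Constant leaves give $k=1$, and the usual local linear approximation [6] gives $k=2$ without stability. Replacing non-linearity by extra delays is a familiar idea [1]. To our knowledge, no general rate beyond $k=1$ was known under the stability constraint.

2. On an attracting set the exponent $\kappa$ cannot be exceeded. If $\kappa$ is finite and the state has a density bounded below near the responsible orbit, then $L$ stable leaves of order $p$ have MSE at least $c^pL^{-2\kappa}$. This bound allows cells of any shape.

3. Unstable orbits of period three or more, and positive Lyapunov exponents, do not by themselves limit the exponent. Particular chaotic systems with spectrally stable Jacobians are known [3]. Here the dynamics are given, may have unstable Jacobians everywhere, and are represented by stable leaves.

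4. The construction rests on a criterion for a stable real polynomial to satisfy finitely many linear constraints. The case of one constraint is understood through the work of Fam and Meditch [5] and Blondel *et al.* [2]. Its complex counterpart is the Gleason–Kahane–Żelazko theorem [8, 10], whose extensions to several constraints are studied in [7, 9]. We prove the real statement that we need in the Appendix.

Throughout, stability refers to the poles of each leaf. It does not refer to the switched model run in closed loop, or to the conditioning of the delay embedding studied in [4].

Section 2 sets up the problem. Section 3 constructs the trees, Section 4 proves the lower bounds, and Section 5 gives examples.

## 2 Problem statement

### 2.1 Signals and leaf models

Let $M$ be a $d$-dimensional submanifold of a Euclidean space, $F$ a diffeomorphism of $M$, and $G:M\to\mathbb R$ an output function. All three are $C^\infty$. The signal is

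$$S(n+1)=F(S(n)),\qquad x(n)=G(S(n)).$$

Let $\Lambda\subset M$ be compact, with $F(\Lambda)=\Lambda$. Put $\varphi_j=G\circ F^{-j}$. When $S(n)=s$, the vector of the $p$ preceding samples is $\mathbf X(s)=(\varphi_1(s),\dots,\varphi_p(s))$.

A *regime* of order $p$ consists of a real number $b$ and a real polynomial

$$a(z)=\sum_{j=0}^p a_jz^j=\prod_{i=1}^p(1-z_iz).$$

It predicts $x(n)$ by $b-\sum_{j\ge1}a_jx(n-j)$, so its residual at state $s$ is

$$R(s)=\sum_{j=0}^p a_j\varphi_j(s)-b. \tag{1}$$

The $z_i$ are its poles, and the regime is *stable* if all $|z_i|<1$. If all $|z_i|\le1$, then $\sum|a_j|\le2^p$. A PCAR predictor assigns a regime to each cell of a partition of $\mathbb R^p$.

At a point of least period $q$, the *multipliers* $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $DF^q$. The orbit is *hyperbolic* if none has modulus one, and *unstable* if one has modulus greater than one. For a hyperbolic orbit $O$ of period at most two, define

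$$\kappa(O)=\begin{cases}1&\text{for an unstable fixed point, or a 2-cycle with a real multiplier }\lambda>1,\\ 2&\text{for any other unstable 2-cycle},\\ \infty&\text{if }O\text{ is not unstable.}\end{cases}$$

Let $\kappa(\Lambda)$ be the minimum over such orbits in $\Lambda$, and $\infty$ if there are none.

The upper bounds use the following non-resonance condition. It is of the same kind as the hypotheses of the embedding theorems [12, 13].

**(N)** For each $q$, the set $\Lambda$ has finitely many points of period $q$. At each of them, the products $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$, $\alpha\in\{0,1,2,\dots\}^d$, are distinct.

Condition (N) implies hyperbolicity. It holds vacuously if $\Lambda$ has no periodic points.

Following [12], a property holds for *almost every* $G$ if there is a degree $D$ such that, for every smooth $G_0$, it holds for $G_0+P$ for Lebesgue almost every polynomial $P$ of degree at most $D$ on the ambient space.

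### 2.2 Histories of derivatives

Fix $r\ge1$. Let $J_s$ be the space of functionals

$$\xi(\varphi)=\sum_{1\le|\alpha|\le r}\xi_\alpha\,\partial^\alpha\varphi(s).$$

This space does not depend on the chart. Its dimension is $\nu=\binom{d+r}{d}-1$, and we give it a norm depending smoothly on $s$. The coefficients are real unless we say otherwise.

The formula $(A\xi)(\varphi)=\xi(\varphi\circ F^{-1})$ defines an isomorphism $A:J_s\to J_{F^{-1}s}$. At a point of period $q$, the eigenvalues of $A^q$ are

$$\lambda^{-\alpha},\qquad 1\le|\alpha|\le r. \tag{2}$$

Indeed, $A^q$ is block triangular with respect to the order of differentiation, and its diagonal blocks are the symmetric powers of $DF^{-q}$.

The *history* of $\xi$ is the sequence $h_j(\xi)=\xi(\varphi_j)$, $j\ge0$. Note that $h_j(A\xi)=h_{j+1}(\xi)$. We call $G$ *observable to order $r$* at $s$ if $h$ is injective on $J_s$.

By (1), all derivatives of $R$ of orders $1,\dots,r$ vanish at $s$ exactly when

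$$\sum_j a_jh_j(\xi)=0\qquad\text{for all }\xi\in J_s. \tag{3}$$

A stable polynomial $a$ is positive on $[-1,1]$ and has no zero in the closed unit disc. It therefore cannot satisfy (3) if the space $V=h(J_s)$ has either of the following properties.

**(O1)** $V$ contains the sequence $\left(\int y^j\,d\sigma(y)\right)_{j\ge0}$ for some non-zero finite positive measure $\sigma$ on $[-1,1]$.

**(O2)** $V$ contains both $(\operatorname{Re}\zeta^j)_{j\ge0}$ and $(\operatorname{Im}\zeta^j)_{j\ge0}$ for some non-real $\zeta$ with $|\zeta|\le1$.

In either case we call $s$ *obstructed*. Theorem 3 in the Appendix shows that at every other state, (3) has a stable solution of some order.

## 3 Growing a Tree with Stable Leaves

### 3.1 A bound on the prediction error

**Theorem 1** *Assume (N) and fix an integer $k\ge1$. The following hold for almost every $G$.*

*(a) If $k\le\kappa(\Lambda)$, there exist $p$, $C$ and $\varrho<1$ with the following property. Each $s\in\Lambda$ has a regime of order $p$, with all poles in $|z|\le\varrho$, whose residual $R_s$ satisfies*

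$$|R_s(s')|\le C\,\|\mathbf X(s')-\mathbf X(s)\|^k\qquad\text{for all }s'\in\Lambda. \tag{4}$$

*(b) Let $\kappa(\Lambda)$ be arbitrary. Given a non-atomic invariant probability measure on $\Lambda$ and $\epsilon>0$, the conclusion of (a) holds for all $s$ in a compact set of measure greater than $1-\epsilon$. Here $p,C,\varrho$ depend on that set.*

*(c) If the poles are unrestricted, (4) can be achieved for all $s\in\Lambda$, whatever the value of $\kappa(\Lambda)$.*

### 3.2 The tree as a quantized predictor

Suppose that $k\le\kappa(\Lambda)$ and $S(n)\in\Lambda$. Let $Q$ be any quantizer with code points in $\mathbf X(\Lambda)$. Give the cell with code point $\mathbf X(s)$ the regime of $s$. Then (4) yields

$$E\big[(x(n)-\hat x(n))^2\big]\le C^2\,E\|\mathbf X-Q(\mathbf X)\|^{2k}.$$

The bound for constant leaves in [11] has the same form, with exponent 2 for smoothly varying conditional densities.

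To obtain a tree, enclose $\mathbf X(\Lambda)$ in a cube. Recursively split each cell that meets $\mathbf X(\Lambda)$ into $2^p$ equal subcubes, down to depth $l$. The set $\mathbf X(\Lambda)$ is a Lipschitz image of a compact subset of a $d$-manifold, so the tree has $O(2^{ld})$ leaves. Choose a code point in each leaf that meets this set. Thus, for every $L$, some tree with at most $L$ stable leaves satisfies

$$\sup_{S(n)\in\Lambda}|x(n)-\hat x(n)|\le C'L^{-k/d}. \tag{5}$$

Neither the order $p$ nor the stability margin depends on $L$.

### 3.3 Selection of the leaf models

Two lemmas prepare the proof. The first excludes histories that obey short recurrences, by the dimension counting method of [12]. The second shows that every obstruction produces such a history.

**Lemma 1** *Assume (N) and fix $r\ge1$. Put $N=4d+\nu$. Almost every $G$ has the following properties.*

*(i) The map $(\varphi_0,\dots,\varphi_N)$ is injective on $\Lambda$.*

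*(ii) $G$ is observable to order $r$ at every point of $\Lambda$.*

*(iii) Let $s\in\Lambda$, and let $\xi\ne0$ be a complex element of $J_s$. If $h_{j+1}(\xi)=\zeta h_j(\xi)$ for all $j$, with $\zeta$ complex, then $s$ is fixed. If $h_{j+2}(\xi)=\theta h_j(\xi)$ for all $j$, with $\theta$ real, then $s$ has period at most two.*

*Proof of Lemma 1*

Take $D$ large enough that the perturbation $P$ can have arbitrary Taylor coefficients, through order $r$, at any $2N+2$ distinct points.

We use the following principle. Consider smooth equations that are affine in $P$ and depend on a parameter in an $e$-dimensional manifold. For almost every $P$, they have no solution at which their rank in $P$ exceeds $e$. Indeed, near such a parameter value, $e+1$ of the equations define a manifold whose dimension is one less than that of the space of polynomials. Its projection to that space is null, and countably many neighborhoods suffice.

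Let $\Lambda_0$ be the finite set of points of $\Lambda$ with period at most $N$. If $s\in\Lambda\setminus\Lambda_0$, the points $s,\dots,F^{-N}s$ are distinct.

For such an $s$ and any $s'\ne s$, consider the equations $\varphi_j(s)=\varphi_j(s')$, $0\le j\le N$. They equate values of $G$ along the edges of a graph with at least $N+1$ vertices, no loops and no isolated vertices. Their rank is the number of vertices minus the number of components, which is at least $(N+1)/2>2d$. The principle excludes all these pairs. The finitely many pairs in $\Lambda_0$ are also separated by almost every $G$. This proves (i).

Next consider the equations

$$h_{j+2}(\xi)=b_1h_{j+1}(\xi)+b_2h_j(\xi),\qquad 0\le j\le N-2,$$

with $s\notin\Lambda_0$, $\xi$ a real unit vector, and $b_1,b_2$ real. The numbers $h_0(\xi),\dots,h_N(\xi)$ can be prescribed freely by varying $P$, so the rank is $N-1$. This exceeds the number $d+\nu+1$ of parameters. Hence, for almost every $G$, no non-zero real $\xi$ over $\Lambda\setminus\Lambda_0$ has a history obeying a real second order recurrence. Taking real and imaginary parts extends this to complex $\xi$. The zero sequence and both kinds of sequence in (iii) obey such recurrences. This proves (ii) and (iii) outside $\Lambda_0$.

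Finally, let $s\in\Lambda_0$ have period $q$. By (N) and (2), $A^{2q}$ has simple eigenvalues. For each of its finitely many eigenlines, with eigenvector $\xi$ and eigenvalue $\omega$, require that

- $h_0(\xi)\ne0$;
- $h_1(\xi)\ne\zeta h_0(\xi)$ whenever $\zeta^{2q}=\omega$, if $q\ge2$;
- $h_2(\xi)\ne\theta h_0(\xi)$ whenever $\theta^q=\omega$, if $q\ge3$.

Each requirement removes at most a proper affine subspace of polynomials, since the last two compare derivatives of $G$ at distinct points.

The complex kernel of $h$ is invariant under $A^{2q}$ and contains no eigenvector, so it is zero. If $\xi$ obeys a recurrence in (iii), injectivity of $h$ gives $A^{2q}\xi=\zeta^{2q}\xi$ or $A^{2q}\xi=\theta^q\xi$. The requirements then force $q=1$ or $q\le2$, respectively. □

By (ii) and compactness of the set of unit vectors over $\Lambda$, there are $m$ and $c>0$ such that

$$\max_{0\le j\le m}|h_j(\xi)|\ge c\|\xi\|\qquad(s\in\Lambda,\ \xi\in J_s). \tag{6}$$

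**Lemma 2** *Assume (N) and the conclusions of Lemma 1. If $s\in\Lambda$ is obstructed, then every limit point of $(F^{-2i}s)_{i\ge0}$ has period at most two, and $\kappa(\Lambda)\le r$.*

*Proof of Lemma 2*

In case (O2), some complex $\xi$ has history $(\zeta^j)$. By Lemma 1, $s$ is fixed and $A\xi=\zeta\xi$. Since $|\zeta|\le1$, (2) and hyperbolicity show that $s$ is unstable. Thus $\kappa(\Lambda)=1$.

In case (O1), write $h_j(\xi)=\int y^j\,d\sigma$, and let $t$ be the maximum of $|y|$ on the support of $\sigma$. If $t=0$, then $h(A\xi)=0$, contrary to observability. So $0<t\le1$. Define

$$\xi_i=\frac{A^{2i}\xi}{h_{2i}(\xi)},\qquad d\sigma_i=\frac{y^{2i}\,d\sigma}{h_{2i}(\xi)}.$$

The history of $\xi_i$ is the moment sequence of the probability measure $\sigma_i$. Its terms are bounded by one, so (6) shows that the $\xi_i$ are bounded. The measures $\sigma_i$ concentrate on $\{-t,t\}$. Hence, for each $j$,

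$$h_{j+2}(\xi_i)-t^2h_j(\xi_i)=\int y^j(y^2-t^2)\,d\sigma_i\longrightarrow0.$$

Let $s_*$ be a limit point of $(F^{-2i}s)$. Along a subsequence, $\xi_i$ tends to some $\xi_*\in J_{s_*}$ with $h_0(\xi_*)=1$ and $h_{j+2}(\xi_*)=t^2h_j(\xi_*)$ for all $j$. By Lemma 1, $s_*$ has period at most two and $A^2\xi_*=t^2\xi_*$.

By (2) and hyperbolicity, the orbit of $s_*$ is unstable. If it is a fixed point, its index is 1. If it is a 2-cycle, its index is at most 2. If moreover $r=1$, then $t^{-2}$ is itself a multiplier, and the index is 1. In all cases $\kappa(\Lambda)\le r$. □

*Proof of Theorem 1*

Apply Lemma 1 with $r=\max(1,k-1)$. For $p>\max(m,N)$, the map $\mathbf X$ is injective on $\Lambda$, and by (6) it is an immersion at each point of $\Lambda$. Compactness gives

$$\|s'-s\|\le C\|\mathbf X(s')-\mathbf X(s)\|\qquad(s,s'\in\Lambda). \tag{7}$$

If $k=1$, the regime $a=1$, $b=G(s)$ proves all three parts. Assume now that $k\ge2$.

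Let $K\subset\Lambda$ be a compact set of unobstructed states, and let $s\in K$. Theorem 3 gives a stable solution $a$ of (3). Pad it with zero coefficients so that its order exceeds $m$. By (6), the equations (3) have full rank $\nu$ at every state. Their solution space therefore varies continuously with the state.

At nearby states, project $a$ onto the solution space and normalize the constant term to one. On a small enough neighborhood of $s$, the resulting poles stay in a fixed disc of radius less than one. A finite cover of $K$ gives common values of $p$ and $\varrho$.

Choose $b$ so that $R_s(s)=0$. All derivatives of $R_s$ through order $k-1$ then vanish at $s$, and the coefficients $a_j$ are bounded by $2^p$. Taylor's theorem and (7) give (4), uniformly for $s\in K$.

In (a) we have $r<\kappa(\Lambda)$, so Lemma 2 allows $K=\Lambda$.

In (b), Poincaré recurrence shows that almost every $s$ is a limit point of $(F^{-2i}s)$. By Lemma 2, such a state can be obstructed only if it has period at most two. These states form a finite set, which has measure zero. Inner regularity supplies $K$.

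In (c), apply (6) to $A\xi$. It shows that (3), with $a_0=1$, has full rank in the unknowns $a_1,\dots,a_{m+1}$, uniformly in $s$. Hence it has uniformly bounded solutions, and Taylor's theorem applies as before. □

## 4 Lower Bounds from Short Periodic Orbits

The next result does not use (N). The law of $S(n)$ need not be invariant.

**Theorem 2** *Let $O$ be a hyperbolic orbit of period at most two with finite index $\kappa=\kappa(O)$. Suppose that $G$ is observable to order $\kappa$ on $O$. Let $\Sigma$ be either $M$ or the local unstable manifold of $O$. Consider regimes whose poles lie in the closed unit disc.*

*(a) There is $s_*\in O$ such that no regime, of any order, satisfies $R(s)=o(\|s-s_*\|^\kappa)$ as $s\to s_*$ in $\Sigma$.*

*(b) Suppose that near $O$ the law of $S(n)$ dominates a positive multiple of the volume measure of $\Sigma$. There is $c>0$ such that, for all $p,L\ge1$, every predictor that chooses among $L$ regimes of order $p$ satisfies*

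$$E\big[(x(n)-\hat x(n))^2\big]\ge c^pL^{-2\kappa}. \tag{8}$$

*This holds even if the choice of regime may depend on $x(n)$.*

*Proof of Theorem 2*

Take $r=\kappa$, and use only functionals $\xi$ that depend on the restriction of a function to $\Sigma$. The map $A$ preserves this class. Formula (2) applies to it with the multipliers along $\Sigma$, which include all the unstable ones. We first find $s_*\in O$, a possibly complex $\xi$ at $s_*$, and $\tau\in(0,1)$ such that every regime of order $p$ satisfies

$$|\xi(R)|\ge(1-\tau)^p. \tag{9}$$

Suppose that $O$ is a fixed point with multiplier $|\lambda|>1$. Choose $\xi\ne0$ with $A\xi=\lambda^{-1}\xi$. Observability lets us normalize $h_0(\xi)=1$. Then $\xi(R)=a(1/\lambda)=\prod_i(1-z_i/\lambda)$, which gives (9) with $\tau=1/|\lambda|$.

Suppose that $O$ is a 2-cycle. By (2), $A^2$ has a real eigenvalue $\tau^2\in(0,1)$. If $\kappa=1$, take $1/\lambda$ for a real multiplier $\lambda>1$. If $\kappa=2$, take $1/(\lambda\bar\lambda)$ for any unstable multiplier. A real eigenvector $\xi$ has history

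$$(h_0,\ h_1,\ \tau^2h_0,\ \tau^2h_1,\ \dots).$$

The inequality $|h_1|\le\tau|h_0|$ holds for at least one of $\xi$ and $A\xi$. Call that one $\xi$, and use observability to normalize $h_0=1$. Then $h_j=w\tau^j+(1-w)(-\tau)^j$ for some $w\in[0,1]$, so

$$\xi(R)=w\,a(\tau)+(1-w)\,a(-\tau).$$

Both $a(\tau)$ and $a(-\tau)$ are positive and at least $(1-\tau)^p$. This proves (9).

If $R=o(\|s-s_*\|^\kappa)$ on $\Sigma$, then $\xi(R)=0$. So (9) proves (a).

For (b), take coordinates $u\in\mathbb R^e$ on $\Sigma$ centered at $s_*$. By the chain rule there is $B\ge2$, independent of $p$, such that on $\|u\|\le B^{-p}$ the derivatives of $\varphi_0,\dots,\varphi_p$ of orders one to three have norm at most $B^p$. Those of $R$ then have norm at most $B^{2p}$.

After enlarging $B$, (9) gives, for each regime, a unit vector $v$ and an integer $1\le i\le\kappa$ with $|\partial_v^iR(0)|\ge B^{-p}$. Consequently

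$$|\partial_v^iR|\ge\gamma:=\tfrac12B^{-p}\quad\text{on the ball }\|u\|\le\rho:=\tfrac12B^{-3p}.$$

We use the standard sublevel estimate. If $|g^{(i)}|\ge\gamma$ on an interval and $i\in\{1,2\}$, the set $\{|g|\le\epsilon\}$ has length at most $4(\epsilon/\gamma)^{1/i}$. For $i=1$ this follows from the mean value theorem. For $i=2$, take the second divided difference at three points of the set whose gaps are at least half its measure.

Apply the estimate on lines parallel to $v$. For $\epsilon\le\gamma$, the set $\{|R|\le\epsilon\}$ fills at most a fraction $C_1(\epsilon/\gamma)^{1/\kappa}/\rho$ of the ball, where $C_1\ge1$ depends only on $e$. Choose

$$\epsilon=\gamma\left(\frac{\rho}{2C_1L}\right)^{\kappa}.$$

On at least half of the ball, all $L$ residuals then exceed $\epsilon$ in modulus. The MSE is at least a constant times $\rho^e\epsilon^2$, which gives (8). □

An attracting set contains the local unstable manifolds of its hyperbolic periodic orbits. The same is true when $\Lambda=M$ is compact. Theorems 1(a) and 2(a), with Lemma 1(ii), therefore give the exact exponent.

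**Corollary** *Let $\Lambda$ be an attracting set satisfying (N), and fix an integer $k\ge1$. For almost every $G$, the bound (4) can be achieved at every $s\in\Lambda$ by stable regimes of a common order if and only if $k\le\kappa(\Lambda)$.*

When $\kappa=1$, the power of $L$ in (8) is also exact, provided that the state lies in $\Lambda$ and $\mathbf X$ is injective there. In that case $x(n)$ is a function of $\mathbf X$. Quantizing its range into $L$ intervals gives MSE $O(L^{-2})$ with constant regimes. Stable AR regimes of fixed order can then improve on the best constant regimes only by a constant factor. By (8), an MSE of $L^{-2-\epsilon}$ requires $p\ge\epsilon\log L/\log(1/c)$.

## 5 Examples and Applications

### 5.1 The three indices in one dimension

Let $M=\Lambda$ consist of $q$ copies of the circle $\mathbb R\cup\{\infty\}$. Let $F$ permute them cyclically, with return map $y\mapsto\pm y/2$. There are two periodic orbits, with multipliers $\pm1/2$ and $\pm2$, and (N) holds.

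Give the state a positive continuous density. For almost every $G$, (5) and (8) determine the best MSE of $L$ stable leaves at sufficiently large fixed order:

| System | $\kappa$ | Best MSE |
|---|---|---|
| $q=1$, or $q=2$ with sign $+$ | 1 | of order $L^{-2}$ |
| $q=2$ with sign $-$ | 2 | of order $L^{-4}$ |
| $q\ge3$ | $\infty$ | $O(L^{-2k})$ for any chosen $k$ |

Without the stability constraint, all these systems achieve the rate in the last row.

### 5.2 Two chaotic systems

Let $F_0(u,v)=(2u+v,u+v)$ on the two-dimensional torus, with uniformly distributed state. The origin is an unstable hyperbolic fixed point. If $dG(0)$ vanishes on neither eigendirection, every stable PCAR predictor has MSE at least $c^pL^{-2}$.

Now take the product of $F_0$ with an irrational rotation of the circle. The entropy and the positive Lyapunov exponent are unchanged, but there are no periodic points. For each $k$, almost every output of the product admits stable trees with MSE $O(L^{-2k/3})$.

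### 5.3 Sampled flows

Let $F$ be the time-$T_s$ map of a smooth flow that preserves $\Lambda$. If the flow has no equilibrium in $\Lambda$, the periods of its closed orbits in $\Lambda$ are bounded below. For given $k$ and small enough $T_s$, the map $F$ then has no point of period at most $N$ in $\Lambda$. The proof of Theorem 1 uses (N) only for those periods, so (5) holds for almost every $G$.

An observable unstable hyperbolic equilibrium instead has index 1, and Theorem 2 applies. We have not verified either hypothesis for the particular Chua and Rössler systems of [11].

## 6 Conclusions

For smooth, invertible, noise-free and non-resonant dynamics on an attracting set, and for almost every output, the cost of stable leaves is decided by the orbits of period one and two. They cap the approximation exponent at 1 or 2, or they impose no cap.

The construction gives no explicit bound on the AR order or the stability margin, and it does not fit the leaves from data. The MSE lower bound needs the stated domination condition on the law of the state, which a fractal invariant measure need not satisfy. Effective bounds on the order, and a version with dynamical noise, are natural next problems.

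## Appendix

Identify a real sequence $(v_j)$ with the linear functional on $\mathbb R[z]$ that sends $z^j$ to $v_j$. Let $\mathcal S$ be the set of real polynomials with no zero in the closed unit disc $\overline{\mathbb D}$. For a space $V$ of functionals, let $V^\perp$ be their common kernel. Write $f^*(z)=\overline{f(\bar z)}$.

**Theorem 3** *Let $V$ be a finite-dimensional space of real sequences. Then $V^\perp$ meets $\mathcal S$ if and only if $V$ satisfies neither (O1) nor (O2).*

Dividing by the constant term turns an element of $\mathcal S$ into the polynomial of a stable regime. No growth condition is placed on the sequences.

For a linear map $T:\mathbb R[z]\to\mathbb R^n$, let $\Omega(T)$ be the closure, under pointwise convergence, of the maps $f\mapsto T(uf)$ with $u\in\mathcal S$. Since $\mathcal S$ is closed under multiplication, $T'\in\Omega(T)$ implies $\Omega(T')\subset\Omega(T)$. The proof uses three lemmas.

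**Lemma 3** *If some $T'\in\Omega(T)$ is onto and its kernel meets $\mathcal S$, then $\ker T$ meets $\mathcal S$.*

*Proof of Lemma 3*

Let $T(u_i\,\cdot)\to T'$, and let $f\in\mathcal S\cap\ker T'$. Choose polynomials $q_1,\dots,q_n$ whose images under $T'$ form a basis. For large $i$, the linear system $T\big(u_i(f+\sum_kc_kq_k)\big)=0$ has a solution $c$, which tends to zero as $i\to\infty$. The polynomial inside $T$ eventually belongs to $\mathcal S$. □

**Lemma 4** *Let $K\subset\mathbb C$ be an infinite compact set. Let $V_K$ consist of the members of $V$ that are continuous for the supremum norm on $K$. Then $V^\perp$ is dense in $V_K^\perp$ for that norm.*

*Proof of Lemma 4*

Since $V$ is finite-dimensional, any functional that vanishes on $V^\perp$ belongs to $V$. If it is continuous, it belongs to $V_K$ and so vanishes on $V_K^\perp$. The Hahn–Banach theorem gives the density. □

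The next lemma creates an approximate point mass by multiplying a measure by a zero-free function. It uses the familiar gain in Cauchy estimates along complex tangential directions of a ball. For a center $w$ and a radius $\rho$, let $\mathcal W$ be the space of series $f=\sum_{i\ge0}f_i((z-w)/\rho)^i$ with $\|f\|=\sum|f_i|<\infty$.

**Lemma 5** *Let $\mu$ be a $\mathbb C^n$-valued measure of total variation at most one, with compact support in $\{0<|z-w|\le\rho\}$. Let $0<\delta\le1/10$. Suppose that the Taylor series at $w$ of $y\mapsto\int(y-z)^{-1}d\mu(z)$ has radius of convergence less than $\delta\rho$. Then there are a unit vector $v\in\mathbb C^n$ and a function*

$$g(z)=\sum_{k=1}^m t_k\left(\frac{\delta\rho}{z-w}\right)^k,\qquad\sum_k|t_k|^2\le1,$$

*such that*

$$\left|\int f\,(e^g-1)\,d\mu-f(w)v\right|\le9\delta\|f\|\qquad\text{for all }f\in\mathcal W.$$

*Proof of Lemma 5*

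Normalize $w=0$ and $\rho=1$. By the hypothesis on the radius of convergence, some $m\ge1$ satisfies $\delta^m|\int z^{-m}d\mu|>1$. Let $H$ be the space of functions $g=\sum_{k=1}^mt_k(\delta/z)^k$, with the Euclidean norm $|g|_H$ of the coefficients $t_k$.

The map $\Phi(g)=\int(e^g-1)\,d\mu$ is entire on $H$ and vanishes at zero. By Cauchy's estimate in the variable $t_m$, its maximum norm on the unit ball exceeds one. So there is $R_0\in(0,1)$ with

$$\max_{|g|_H\le R_0}|\Phi(g)|=1.$$

Let $B$ be the supremum of $|\int f(e^g-1)\,d\mu|$ over $|g|_H\le R_0$ and $\|f\|\le1$. It is finite because the support of $\mu$ avoids the origin.

Take $0<|g|_H\le R_0$ and $\|f\|\le1$ with $f(0)=0$. Write $fg=P+U$, where $P\in H$ is the principal part and $U\in\mathcal W$. On principal parts, multiplication by $z^i$ shifts the coefficients and multiplies them by $\delta^i$. Hence

$$|P|_H\le\delta|g|_H,\qquad\|U\|\le\sum_{k\ge1}\delta^k\le2\delta.$$

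Decompose $P=\gamma g+P'$ with $P'$ orthogonal to $g$. Then $|\gamma|\le\delta$ and $|P'|_H\le\delta R_0$. From $e^g-1=\int_0^1ge^{tg}dt$ we obtain

$$\int f(e^g-1)\,d\mu=\gamma\Phi(g)+\int_0^1\!\!\int P'e^{tg}\,d\mu\,dt+\int_0^1\!\!\int Ue^{tg}\,d\mu\,dt.$$

The first term has norm at most $\delta$, and the third has norm at most $2\delta(B+1)$.

The inner integral in the second term is the derivative at $y=0$ of $\Phi(tg+yP')$. By orthogonality, $tg+yP'$ stays in the ball of radius $R_0$ whenever $|y|\le\sqrt{1-t^2}/\delta$. Cauchy's estimate bounds the derivative by $\delta/\sqrt{1-t^2}$. The second term therefore has norm at most $\pi\delta/2$. Altogether,

$$\left|\int f(e^g-1)\,d\mu\right|\le\delta(5+2B). \tag{10}$$

Splitting a general $f$ into $f(0)$ and $f-f(0)$ gives $B\le1+\delta(5+2B)$, and so $B\le2$. Choose $g$ in the ball with $|\Phi(g)|=1$, put $v=\Phi(g)$, and apply (10) to $f-f(0)$. □

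*Proof of Theorem 3*

Necessity was noted in Section 2.2. For sufficiency we use induction on $n=\dim V$, the case $n=0$ being trivial. Subspaces of $V$ also satisfy neither (O1) nor (O2). A basis of $V$ defines an onto map $T:\mathbb R[z]\to\mathbb R^n$ with kernel $V^\perp$. When necessary we extend $T$ complex linearly.

*Step 1: reduction to a smaller set.* If $V_{\overline{\mathbb D}}\ne V$, the induction hypothesis and Lemma 4 finish the proof. Otherwise the series

$$\Gamma(y)=\sum_{j\ge0}T(z^j)\,y^{-j-1}$$

converges for $|y|>1$. Put $K_\beta=\overline{\mathbb D}\cap\{|\operatorname{Im}z|\le\beta\}$. Take the least $\beta\in[0,1]$ for which $\Gamma$ extends holomorphically to the complement of $K_\beta$. A least value exists because these complements are nested and connected. Write $K=K_\beta$.

The contour integral $T(f)=\frac1{2\pi i}\oint f\,\Gamma\,dy$ extends $T$ to functions holomorphic near $K$. The extension is continuous under uniform convergence on a neighborhood of $K$. Moreover,

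$$T(e^g\,\cdot)\in\Omega(T)\quad\text{whenever }g=g^*\text{ is holomorphic near }K. \tag{11}$$

To see this, use Runge's theorem to approximate $g$ near $K$ by real polynomials $g_i$. Then approximate each $e^{g_i}$ on $|z|\le2$ by its Taylor polynomials, which eventually lie in $\mathcal S$.

It now suffices to find a real polynomial $f\in\ker T$ with no zero on $K$. Indeed, $K$ is convex and symmetric about the real axis, so one of $\pm f$ has the form $e^g$ in (11). The map $T(e^g\,\cdot)$ annihilates the polynomial 1. It is onto because $e^{-g}q$ is a limit of real polynomials near $K$, for every real polynomial $q$. Lemma 3 then applies.

If $\beta=0$, then $\ker T$ contains a polynomial that is positive on $K=[-1,1]$. Otherwise, separating $\ker T$ from the open cone of positive functions in $C[-1,1]$ would give (O1). So assume that $\beta>0$.

If $V_K\ne V$, the induction hypothesis and Lemma 4 give the required $f$. We may therefore assume that $T(f)=\int f\,d\mu$ for a $\mathbb C^n$-valued measure $\mu$ on $K$. After symmetrizing $\mu$ and rescaling $T$, we have $\mu(\bar E)=\overline{\mu(E)}$ for the mirror image $\bar E$ of each Borel set $E$, and the total variation is at most one. Off $K$ we have $\Gamma(y)=\int(y-z)^{-1}d\mu(z)$.

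*Step 2: a singular point.* There is $\zeta\in K$ with $\operatorname{Im}\zeta=\beta$ across which $\Gamma$ cannot be continued from $\{\operatorname{Im}y>\beta\}$. Suppose otherwise. Continuations on discs centered on the line $\operatorname{Im}y=\beta$ agree on overlaps. By compactness they cover a rectangle $\{|\operatorname{Re}y|<2,\ |\operatorname{Im}y-\beta|<\eta\}$ with $0<\eta<\beta$. They agree with $\Gamma$ on the part of the rectangle outside $K$, which is connected. By symmetry, $\Gamma$ then extends to the complement of $K_{\beta-\eta}$, contradicting the choice of $\beta$.

In particular, the Taylor series of $\Gamma$ at $\zeta+i\epsilon$ has radius of convergence at most $\epsilon$, for every $\epsilon>0$.

*Step 3: adding a point mass.* We claim that there is $v\in\mathbb C^n\setminus\{0\}$ such that all the maps

$$T_c(f)=T(f)+2\operatorname{Re}\big(cf(\zeta)v\big),\qquad c\in\mathbb C, \tag{12}$$

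belong to $\Omega(T)$.

First we show that an existing atom can be rescaled. The function $\psi(z)=i/(\zeta+i-z)$ equals one at $\zeta$ and has modulus less than one elsewhere on $K$. Apply (11) with $g=\gamma\psi^j+(\gamma\psi^j)^*$, where $\gamma\in\mathbb C$, and let $j\to\infty$. By bounded convergence, the limit multiplies the atoms of $\mu$ at $\zeta$ and $\bar\zeta$ by $e^\gamma$ and $e^{\bar\gamma}$, and changes nothing else. The same argument applies to any symmetric measure on $K$.

If $v=\mu(\{\zeta\})$ is non-zero, this proves the claim for $c=e^\gamma-1$. Since $\Omega(T)$ is closed, the claim follows for all $c$.

Suppose that there is no atom at $\zeta$. Put $\rho=\beta/2$. Let $\mu^+$ and $\mu^-$ be the restrictions of $\mu$ to the closed discs of radius $\rho/2$ about $\zeta$ and $\bar\zeta$. The contribution of $\mu-\mu^+$ to $\Gamma$ is holomorphic near $\zeta$. For small $\epsilon$, Lemma 5 therefore applies to $\mu^+$, with $w=\zeta+i\epsilon$ and $\delta\rho=2\epsilon$. It supplies $g_\epsilon$ and unit vectors $v_\epsilon$. Along a sequence $\epsilon\to0$ we may assume that $v_\epsilon\to v$.

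The functions $g_\epsilon$ tend to zero uniformly outside each neighborhood of $\zeta$. Hence $g_\epsilon^*$ tends to zero uniformly on $|z-w|\le2\rho$. For a real polynomial $f$, the functions $fe^{g_\epsilon^*}$ are thus bounded in $\mathcal W$. With $u_\epsilon=\exp(g_\epsilon+g_\epsilon^*)$, Lemma 5 gives

$$\int fu_\epsilon\,d\mu^+=\int fe^{g_\epsilon^*}d\mu^++\int fe^{g_\epsilon^*}(e^{g_\epsilon}-1)\,d\mu^+\longrightarrow\int f\,d\mu^++f(\zeta)v.$$

The integral against $\mu^-$ is the complex conjugate of this one. On the rest of $K$, $u_\epsilon\to1$ uniformly. By (11), $T_1\in\Omega(T)$. The measure representing $T_1$ has the atom $v$ at $\zeta$. Rescaling that atom and taking the closure proves the claim.

*Step 4: induction.* Let $W\subset\mathbb R^n$ be the span of $\operatorname{Re}v$ and $\operatorname{Im}v$, and let $Y=T^{-1}(W)\subset\mathbb R[z]$. Then $Y$ is the common kernel of a proper subspace of $V$, so $Y$ meets $\mathcal S$ by induction. Each $f\in Y\cap\mathcal S$ has $f(\zeta)\ne0$, so $T_c(f)=0$ for some $c$. By Lemma 3, it remains to arrange that this $T_c$ is onto.

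At most one value of $c$ fails to give an onto map. Indeed, if $T_c$ is not onto, some non-zero real linear form $\ell$ satisfies

$$\ell(Tf)=-2\operatorname{Re}\big(c\,\ell(v)f(\zeta)\big)\qquad\text{for all }f\in\mathbb R[z].$$

Since $T$ is onto, $c\,\ell(v)\ne0$. Since (O2) fails, the forms $\ell$ for which $\ell\circ T$ is a combination of $\operatorname{Re}f(\zeta)$ and $\operatorname{Im}f(\zeta)$ span at most a line. Since $f(\zeta)$ takes all complex values, the identity then determines $c$. Call this value $c_0$, and note that $c_0\ne0$. If there is no such value, we are done.

If $\dim W=1$, the solutions $c$ of $T_c(f)=0$ form a real line, and we choose one different from $c_0$.

If $\dim W=2$, suppose that the solution is $c_0$ for every $f\in Y\cap\mathcal S$. These polynomials span $Y$, since $f+\epsilon q\in\mathcal S$ for each $q\in Y$ and small $\epsilon$. So $T_{c_0}$ vanishes on $Y$, and in particular on $\ker T$. By (12) and the independence of $\operatorname{Re}v$ and $\operatorname{Im}v$, every $f\in\ker T$ vanishes at $\zeta$. Thus $V$ contains both $f\mapsto\operatorname{Re}f(\zeta)$ and $f\mapsto\operatorname{Im}f(\zeta)$. This is (O2), a contradiction. □
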